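# Exact Prescribed-Time Control of Linear Systems with One Linear Integrator: A Sharp Lower Bound on the Prescribed Time and a Matching Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Zhou showed that one nonlinear integrator gives a scalar plant the same settling time from every nonzero initial state, namely a quarter period of a simple harmonic motion. This paper determines how far this mechanism extends when the integrator is linear. The plant is any controllable, disturbance-free linear system of order $n\ge2$. The controller is $\dot\varepsilon=a\varepsilon+Cx+Du$, $\varepsilon(0)=0$, $u=k(x,\varepsilon)$, with $\varepsilon$ scalar and $k$ measurable and locally bounded. It is proved that some $k$ makes every nonzero initial state settle exactly at time $T$ if and only if $D\neq0$ and $T>T_*$, where $T_*\in[0,\infty]$ is determined by $a$ and the invariant zeros of $(A,B,C,D)$. If $a=0$ and the zeros are $\pm\mathrm i\omega$, then $T_*$ is the quarter period $\pi/(2\omega)$. Above the threshold, $k$ can be chosen continuous and of linear growth, and globally exponentially stabilizing if $a<0$. Every $T>0$ becomes feasible for suitable $C$ and $D$. Finally, a linear filter driven by a scalar output of relative degree $r\ge1$ is shown to need at least $\min\{n,r+1\}$ states.

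## 1. Introduction

A finite-time stable system reaches its equilibrium at a time that depends on the initial state [1], and fixed-time stability bounds this time uniformly [2]. Exact prescribed-time control requires every nonzero initial state to settle at the same instant $T$. A time-invariant feedback of the current plant state cannot do this, because the remaining settling time decreases along each trajectory (see [3]). The controller therefore needs a clock or a memory.

Time-varying high-gain feedback (THF) [4] uses a clock and a gain that is unbounded near $T$. Conditions that exclude early settling for such designs are given in [5]. Periodic delayed feedback (PDF) [6] has bounded gains but needs a clock and a delay line. Polyakov and Krstic [3] treat all controllable linear systems without a clock. Their feedback stores the norm of the initial state and is discontinuous at $x=0$.

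Ding and Zhou [7] recently found a memory that simply starts at zero. For $\dot x=u$, they take $u$ proportional to $-\varepsilon|x|^{1-\alpha}\operatorname{sign}(x)$ and $\dot\varepsilon$ proportional to $|x|^\alpha$. After a change of variables the loop is a simple harmonic motion (SHM), and $x$ vanishes after a quarter period. Their second-order design rejects matched disturbances. However, it uses two nonlinear integrators and a switch at a preset time, and even without disturbances it settles early on a line of initial states.

This paper asks whether a single integrator can serve plants of any order, and whether it can be an ordinary linear one. The linear case covers nonlinear PI and PID control. It also covers plants in which a physical quantity, such as the momentum of a reaction mass, plays the role of $\varepsilon$. It turns out that the quarter period reappears as a barrier. The lower bounds on settling times in [8] and [9] come from input bounds and gain budgets, whereas this one holds however large the control is.

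The contributions, all for controllable linear plants without disturbances, are threefold.

1. For $n\ge2$ and the memory $\dot\varepsilon=a\varepsilon+Cx+Du$, no measurable, locally bounded feedback $k(x,\varepsilon)$ has exact settling time $T$ unless $D\ne0$ and $T>T_*$ (Theorem 1).
2. This bound is sharp for every plant and every such memory. If $D\neq0$ and $T>T_*$, a continuous feedback of linear growth is exact for all nonzero initial states (Theorem 3). Hence one suitably chosen stable linear state suffices for any plant and any $T$ (Corollary 1).
3. A linear filter driven by a scalar output of relative degree $r\ge1$ needs at least $\min\{n,r+1\}$ states (Theorem 2). This bound is not claimed to be attained.

Section 2 states the problem and defines $T_*$. Section 3 proves the two lower bounds. Section 4 constructs the feedback and gives examples, and Section 5 concludes.

## 2. Preliminary

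### 2.1 Notation

The Euclidean norm and its induced matrix norm are written $|\cdot|$. A map $k$ is *homogeneous* if $k(c\xi)=ck(\xi)$ for all $c\geq0$. A continuous homogeneous map has linear growth.

### 2.2 Exact Settling with a Linear Memory

Consider the plant
$$\dot x=Ax+Bu,\qquad x\in\mathbf R^n,\quad u\in\mathbf R^m, \tag{1}$$
where $(A,B)$ is controllable. The controller is
$$\dot\varepsilon=F\varepsilon+Gy,\qquad y=Cx+Du\in\mathbf R,\qquad u=k(x,\varepsilon), \tag{2}$$
where $\varepsilon\in\mathbf R^q$, $q\geq1$, and $k$ is measurable and locally bounded. The main case is $q=1$, written
$$\dot\varepsilon=a\varepsilon+Cx+Du,\qquad u=k(x,\varepsilon). \tag{3}$$
Put $\xi=(x,\varepsilon)$. Solutions are understood in the sense of Filippov [10]. Since $u$ enters linearly, each solution is a trajectory of the open-loop equations for some locally bounded measurable input. Its *settling time* is $\inf\{t\ge0: x(t')=0\ \forall t'\ge t\}$.

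**Definition 1.** Let $T>0$. The closed loop is *$T$-exact* if every maximal solution with $\varepsilon(0)=0$ is defined on $[0,\infty)$, with settling time $T$ if $x(0)\neq0$ and settling time $0$ if $x(0)=0$.

The exact fixed-time stability (EFxTS) of [7] is $T$-exactness together with stability. The lower bounds below use only $T$-exactness.

**Example 1.** For $n=1$, ordinary integral action is enough. Take $\dot x=u$, $\dot\varepsilon=x$ and $u=-\omega^2|\varepsilon|\operatorname{sign}(x)$, a limiting form of the law in [7]. Then $x(t)=x(0)\cos\omega t$ until $t=\pi/(2\omega)$. Afterwards $x=0$, because $|x|$ is nonincreasing.

### 2.3 Rise Time of the Zeros

Consider (3) with $D\ne0$. After rescaling $\varepsilon$, we assume $|D|=1$. Set
$$b=BD^\top,\qquad A_0=A-bC-aI.$$
Substitute $u=v-D^\top Cx$ and multiply $x$, $\varepsilon$ and $v$ by $e^{-at}$. Keeping the same letters gives the *normalized system*
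$$\dot x=A_0x+Bv,\qquad \dot\varepsilon=Dv. \tag{4}$$
This change preserves the sign of $\varepsilon$ and the times at which $x=0$.

Let $\mathcal P$ be the space of all $p\in\mathbf R^n$ for which there is a scalar function $f$ with
$$B^\top e^{A_0^\top s}p=f(s)D^\top\qquad\forall s\in\mathbf R. \tag{5}$$
Let $\mathcal Z$ be the space of these functions $f$. The space $\mathcal P$ is $A_0^\top$-invariant. By controllability, $p\mapsto f$ is a bijection from $\mathcal P$ to $\mathcal Z$, and it turns $A_0^\top$ into $\mathrm d/\mathrm ds$. Write the eigenvalues of $A_0^\top$ on $\mathcal P$ as $\lambda_1-a,\dots,\lambda_\nu-a$, where $\nu=\dim\mathcal P$. Then $\mathcal Z$ is the real solution space of
$$\prod_{i=1}^{\nu}\Big(\frac{\mathrm d}{\mathrm ds}-(\lambda_i-a)\Big)f=0. \tag{6}$$

The $\lambda_i$ are the invariant zeros of $(A,B,C,D)$, that is, the values of $\lambda$ at which $\begin{bmatrix}A-\lambda I&B\\C&D\end{bmatrix}$ loses row rank. Indeed, a left null vector of this matrix amounts to a complex $p\neq0$ with $p^\top B=(p^\top b)D$ and $p^\top(A-bC)=\lambda p^\top$. For a single input, $\nu=n$ and the $\lambda_i$ are the eigenvalues of $A-bC$.

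**Definition 2.** A function $f$ *rises on* $[0,L]$ if $f(0)\ge0$ and $f'\ge0$ on $[0,L]$. The *rise time* is
$$T_*=\sup\{L>0:\ \text{some nonzero } f\in\mathcal Z \text{ rises on } [0,L]\},$$
with $\sup\emptyset=0$.

**Lemma 1.**

1. If $0<T\le T_*$ and $T<\infty$, some nonzero $f\in\mathcal Z$ rises on $[0,T]$.
2. $T_*=\infty$ if and only if there is a real zero $\lambda_i\ge a$.
3. If $\nu\ge2$, then $T_*>0$. If $\nu=2$ and the zeros are $a+\gamma\pm\mathrm i\omega$ with $\omega>0$, then
$$T_*=\frac1\omega\Big(\frac\pi2+\arctan\frac\gamma\omega\Big).$$

**Proof.** (1) Fix a norm on $\mathcal Z$. For $0<L<T_*$, the unit vectors that rise on $[0,L]$ form nonempty nested compact sets. Any element of their intersection rises on every finite interval $[0,T]$ with $T\le T_*$.

(2) If $\lambda_i\ge a$ is real, take $f(s)=e^{(\lambda_i-a)s}$. Conversely, let $T_*=\infty$. The proof of (1) gives a nonzero $f\in\mathcal Z$ that is nonnegative and nondecreasing on $[0,\infty)$. Its Laplace transform $\hat f$ is rational, with poles among the $\lambda_i-a$. Let $\gamma$ be the largest real part of a pole. Then $\gamma\ge0$, since $f$ does not tend to zero. Moreover, $|\hat f(\lambda)|\le\hat f(\operatorname{Re}\lambda)$ for $\operatorname{Re}\lambda>\gamma$, so $\gamma$ is itself a pole.

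(3) For the first claim, take a solution of (6) with $f(0)=0$ and $f'(0)=1$. For the second, each nonzero $f\in\mathcal Z$ is a positive multiple of $e^{\gamma s}\sin\vartheta$, where $\vartheta=\omega s+\vartheta_0$. Its derivative has the sign of $\cos(\vartheta-\arctan(\gamma/\omega))$. Thus $f\ge0$ and $f'\ge0$ exactly when $\vartheta\in[0,\pi/2+\arctan(\gamma/\omega)]$ modulo $2\pi$. ∎

If $(p,f)$ satisfies (5), then along (4) the derivative of $p^\top e^{A_0(L-t)}x-f(L-t)\varepsilon$ equals $f'(L-t)\varepsilon$. Hence, for every input,
$$p^\top x(L)-p^\top e^{A_0L}x(0)+f(L)\varepsilon(0)=f(0)\varepsilon(L)+\int_0^Lf'(L-t)\varepsilon(t)\,\mathrm dt. \tag{7}$$

## 3. Core Idea

### 3.1 The Memory Cannot Return to Zero

A time-invariant controller cannot distinguish a return to $\varepsilon=0$ from a new start. Both lower bounds rest on this fact.

To allow for discontinuous feedback and nonunique solutions, let $k_j$ be the convolution of $k$ with a smooth probability density supported in the ball of radius $1/j$. The $k_j$ are smooth, and they are uniformly bounded on $|\xi|\le3$. So there is $\delta_0\in(0,T)$ such that, for all $j$, solutions with feedback $k_j$ and $|\xi(0)|\le2$ stay in $|\xi|\le3$ on $[0,\delta_0]$. Let $\varepsilon_j(t;x_0)$ be the memory component of the solution starting at $(x_0,0)$.

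By the Arzelà–Ascoli theorem, any sequence of these solutions with $j\to\infty$ has a uniformly convergent subsequence. The value $k_j(\xi)$ lies in the closed convex hull of the essential values of $k$ within distance $1/j$ of $\xi$. The limit is therefore a Filippov solution for $k$ [10, §7].

**Lemma 2.** Suppose that (1), (2) is $T$-exact.

1. Every solution with $x(0)\ne0$ and $\varepsilon(0)=0$ has $\varepsilon(t)\neq0$ for all $t\in(0,T)$.
2. For each $\delta\in(0,\delta_0]$ and all sufficiently large $j$, the map $\varepsilon_j(\delta;\cdot)$ has no zero in $\{1/2\le|x_0|\le2\}$.

**Proof.** Suppose that $\varepsilon(t_1)=0$ with $t_1\in(0,T)$. Then $\xi(t_1+\cdot)$ is a solution with zero initial memory and settling time $T-t_1$. This is neither $0$ nor $T$, contradicting Definition 1. If (2) failed for infinitely many $j$, a limit solution, extended to a maximal one, would violate (1). ∎

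### 3.2 Lower Bound on the Prescribed Time

**Theorem 1.** Let $n\ge2$. If (1), (3) is $T$-exact for some measurable, locally bounded $k$, then $D\neq0$ and $T>T_*$.

**Proof.** The unit sphere of $\mathbf R^n$ is connected. By Lemma 2(2), the continuous function $\varepsilon_j(\delta_0;\cdot)$ has constant sign on it for large $j$. Along a subsequence this sign is a fixed $\chi\in\{-1,1\}$. Passing to the limit and using Lemma 2(1) gives the following property:

(S) From every $(x_0,0)$ with $|x_0|=1$ there is a solution with $\chi\varepsilon(t)>0$ on $(0,T)$.

Suppose that $D=0$. If $C=0$, then $\varepsilon\equiv0$. If $C\ne0$, choose $x_0$ with $\chi\dot\varepsilon(0)=\chi Cx_0<0$. Both cases contradict (S), so $D\ne0$.

Suppose that $T\le T_*$. By Lemma 1(1), some nonzero $f\in\mathcal Z$ rises on $[0,T]$. Let $p\ne0$ be its vector in (5). Apply (7) with $L=T$ to the solutions in (S), written in normalized variables. Since $x(T)=0$ and $\varepsilon(0)=0$,
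$$-\chi\,p^\top e^{A_0T}x_0=f(0)\,\chi\varepsilon(T)+\int_0^Tf'(T-t)\,\chi\varepsilon(t)\,\mathrm dt\ \ge0$$
for every unit vector $x_0$. This is impossible, because the left side is a nonzero linear function of $x_0$. ∎

**Remark 1.** Suppose that the memory must also be cleared, so that $\varepsilon(T)=0$. The condition $f(0)\ge0$ is then not needed in the proof. For zeros $a\pm\mathrm i\omega$, the necessary condition becomes $T>\pi/\omega$, a half period. Any real zero excludes every $T$. In particular, the memory cannot be cleared in this way for a single-input plant of odd order $n\ge3$.

### 3.3 Lower Bound on the Order of the Filter

When $D=0$, one may try to compensate with more integrators. The output $y=Cx$ has relative degree $r\geq1$ if $CA^iB=0$ for $0\le i\le r-2$ and $CA^{r-1}B\ne0$. The rows $C,\dots,CA^{r-1}$ are then linearly independent.

**Theorem 2.** Let $D=0$ and let $y=Cx$ have relative degree $r$. If (1), (2) is $T$-exact for some $T>0$, then $q\ge\min\{n,r+1\}$.

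**Proof.** Suppose that $q\le r$ and $q<n$. Let $d\le q$ be the dimension of the reachable space of $(F,G)$. By Lemma 2(1), $d\ge1$. We can write
$$e^{F\sigma}G=\sum_{l=0}^{d-1}\varphi_l(\sigma)F^lG,\qquad \varphi_l(\sigma)=\frac{\sigma^l}{l!}+O(\sigma^d).$$

Choose $e_0,\dots,e_{d-1}\in\mathbf R^n$ dual to the rows $C,\dots,CA^{d-1}$. Since $d<n$, there is a unit vector $x_*$ annihilated by these rows. For $z\in\mathbf R^d$ with $|z|\le R$, put
$$x_0(z)=x_*+\sum_{i=0}^{d-1}\delta^{d-i}z_ie_i.$$
Here $R$ is chosen below, and $\delta\le\delta_0$ is so small that $1/2\le|x_0(z)|\le2$.

Consider the solution from $(x_0(z),0)$ with feedback $k_j$. As $d\le r$, we have $y^{(i)}=CA^ix$ for $i<d$. Also, $y^{(d)}=CA^dx+CA^{d-1}Bu$ is bounded on $[0,\delta_0]$ by a constant $c$ independent of $j$, $R$ and $\delta$. Taylor's formula gives
$$\Big|\delta^{-d}y(\delta\theta)-\sum_{i=0}^{d-1}z_i\frac{\theta^i}{i!}\Big|\le c,\qquad 0\le\theta\le1.$$

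Define the continuous map $\Psi=(\Psi_0,\dots,\Psi_{d-1})$ by
$$\Psi_l(z)=\delta^{-d-l-1}\int_0^\delta\varphi_l(\delta-t)y(t)\,\mathrm dt.$$
Substituting $t=\delta\theta$ yields
$$|\Psi(z)-Hz|\le c'(1+\delta R),\qquad H_{li}=\int_0^1\frac{(1-\theta)^l\theta^i}{l!\,i!}\,\mathrm d\theta,$$
with $c'$ independent of $j$, $R$ and $\delta$. The matrix $H$ is invertible, since it is the $L^2$ pairing of two bases of the polynomials of degree less than $d$.

Take $R=2c'|H^{-1}|$ and also require $\delta\le1/R$. Then $z\mapsto z-H^{-1}\Psi(z)$ maps the ball $|z|\le R$ into itself. By Brouwer's theorem, $\Psi(z)=0$ for some $z$, and hence $\varepsilon_j(\delta;x_0(z))=0$. Such a $z$ exists for every $j$, contradicting Lemma 2(2). ∎

**Remark 2.** For a chain of $n$ integrators with $y=x_1$, at least $n$ filter states are needed. In particular, no measurable, locally bounded PID law $u=k(y,\dot y,\int_0^t y)$ is $T$-exact for $\ddot y=u$, whatever the value of $T$.

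## 4. Exact Prescribed-Time Control Above the Threshold

In this section $|D|=1$ and $T>T_*$, and we work with (4). Fix
$$T_*<T_1<T_2<T.$$
The aim is to find a function $\tau$ on $\{\varepsilon\ge0\}\setminus\{0\}$ that equals $T$ on $\{\varepsilon=0\}$ and vanishes exactly on $\{x=0\}$, together with a continuous feedback giving $\dot\tau=-1$ for $x\neq0$.

Implicitly defined functions with $\dot\tau=-1$ go back to Korobov [11] and are also used in [3]. The usual ellipsoidal level sets do not suit the present problem, where the level sets must fill a half-space and no time above $T_*$ may be excluded.

### 4.1 Steering with Positive Memory

The hypothesis $T>T_*$ enters only through the next lemma. Its separation argument is the classical one for positive controls [12]. Minimal times caused by state constraints are studied in [13].

**Lemma 3.** There is a continuous input that steers (4) from $(b,1)$ to $x(T_1)=0$ with $\varepsilon>0$ on $[0,T_1]$.

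**Proof.** Consider all trajectories with continuous input, $x(0)=b\varepsilon(0)$, and $\varepsilon>0$ on $[0,T_1]$. Their endpoints $x(T_1)$ form a nonempty convex set. By scaling, it suffices to show that this set contains $0$. Otherwise there is $p\ne0$ with $p^\top x(T_1)\ge0$ for all these trajectories.

Adding to $v$ any continuous function with values in $\ker D$ leaves $\varepsilon$ unchanged. Hence $B^\top e^{A_0^\top s}p$ is orthogonal to $\ker D$ on $[0,T_1]$, and by analyticity for all $s$. Thus (5) holds with $f(s)=p^\top e^{A_0s}b$, and $f\neq0$. Now (7) gives
$$f(0)\varepsilon(T_1)+\int_0^{T_1}f'(T_1-t)\varepsilon(t)\,\mathrm dt\ge0.$$
Every positive $C^1$ function $\varepsilon$ occurs here, with $v=D^\top\dot\varepsilon$. Concentrating $\varepsilon$ near an interior point gives $f'\ge0$, and concentrating it near $T_1$ gives $f(0)\ge0$. So $f$ rises on $[0,T_1]$, contradicting $T_1>T_*$. ∎

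### 4.2 A Time-to-Go Function

For $w\in\mathbf R^m$, let
$$h(w)=|w|-\ln(1+|w|).$$
This function is $C^2$, with $\nabla h(w)=w/(1+|w|)$ and a positive definite Hessian. It satisfies
$$\tfrac14\min\{|w|^2,|w|\}\le h(w)\le\min\{|w|^2,|w|\}. \tag{8}$$
For a constant $M>0$ and each $p\in\mathbf R^n$, define $g(s,p)$ by the scalar equation
$$\partial_sg=Ms\,h(w),\qquad w=w(s,p)=B^\top e^{A_0^\top s}p-g(s,p)D^\top,\qquad g(0,p)=1. \tag{9}$$
Since $h$ is globally Lipschitz and $C^2$, the solution exists on $[0,T]$ and is $C^2$ in $(s,p)$. Clearly $g\ge1$. With $\nabla g$ the gradient in $p$, put
$$E=p^\top\nabla g-g,\qquad Q=\partial_sg-p^\top A_0\nabla g.$$

**Lemma 4.** For $s\in(0,T]$ the following hold.

1. $\nabla^2g(s,p)$ is positive definite.
2. $E(s,p)\to\infty$ as $|p|\to\infty$.
3. If $E(s,p)=0$, then $Q(s,p)>0$.

**Proof.** Let $J=\partial w/\partial p=B^\top e^{A_0^\top s}-D^\top(\nabla g)^\top$, and define the operator $\mathcal L=\partial_s+Ms\,D\nabla h(w)$. Differentiating (9) gives
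$$\partial_s\nabla g=Ms\,J^\top\nabla h(w),\qquad\text{that is,}\qquad \mathcal L\nabla g=Ms\,e^{A_0s}B\nabla h(w),$$
and
$$\mathcal L\,\partial_sg=Mh(w)+Ms\,p^\top A_0e^{A_0s}B\nabla h(w).$$
Using also $Jp=w-ED^\top$, we obtain
$$\mathcal L\nabla^2g=Ms\,J^\top\nabla^2h(w)J,\qquad \mathcal LE=Ms\,\ell(|w|),\qquad \mathcal LQ=Mh(w). \tag{10}$$
Here $\ell(|w|)=w^\top\nabla h(w)-h(w)$, so that $\ell(\rho)=\ln(1+\rho)-\rho/(1+\rho)$. This function vanishes at $0$ and increases to infinity. At $s=0$ we have $\nabla^2g=0$, $E=-1$ and $Q=0$. The integrating factors of $\mathcal L$ lie in $[e^{-MT^2},e^{MT^2}]$.

(1) By (10), $\nabla^2g\ge0$. If $\zeta^\top\nabla^2g(s,p)\zeta=0$, then $J\zeta=0$ on $[0,s]$. On this interval $\zeta^\top\nabla g$ then has zero derivative and zero initial value, so it vanishes. Hence $B^\top e^{A_0^\top\sigma}\zeta=0$ for $\sigma\in[0,s]$, and controllability gives $\zeta=0$.

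(2) Fix $s$, and let $c_i$ denote positive constants independent of $p$. By (8) and (9),
$$g(\sigma,p)\le1+MT\int_0^\sigma|w|.$$
Gronwall's inequality gives $|w|\le c_1(1+|p|)$ on $[0,s]$. Controllability gives
$$c_2|p|\le\int_0^s|B^\top e^{A_0^\top\sigma}p|\,\mathrm d\sigma\le T+(1+MT^2)\int_0^s|w|\,\mathrm d\sigma.$$
For large $|p|$, these two bounds imply that $|w|\ge c_3|p|$ on a subset of $[0,s]$ of measure at least $c_4$. Then (10) yields
$$E(s,p)\ge-e^{MT^2}+\tfrac12Mc_4^2e^{-MT^2}\ell(c_3|p|)\to\infty.$$

(3) By (10), $Q(s,p)>0$ unless $w=0$ on $[0,s]$. In that case $E(s,p)=-1$. ∎

Define
$$\phi(s,p,\xi)=p^\top e^{A_0s}x-g(s,p)\varepsilon.$$
For fixed $p$ and $\dot s=-1$, equations (4) and (9) give
$$\frac{\mathrm d}{\mathrm dt}\phi=-\partial_s\phi+(\partial_\xi\phi)\dot\xi=w^\top v+Ms\,h(w)\varepsilon. \tag{11}$$
For $s\in(0,T)$ and $z\in\mathbf R^n$, let
$$U(s,z)=\sup_p\big[p^\top e^{A_0s}z-g(s,p)\big],\qquad \mathcal K=\{z:U(T_2,z)\le0\}.$$
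The function $U$ is lower semicontinuous and convex in $z$, and it may take the value $+\infty$.

**Lemma 5.** For sufficiently large $M$ the following hold.

1. The set where $U<\infty$ is open, and $U$ is $C^2$ on it. There the supremum is attained at a unique point $P(s,z)$, and $P$ is $C^1$. If $U(s,z)=0$, then $\partial_sU=-Q(s,P)<0$.
2. $\mathcal K$ is compact and convex, $U(T_2,0)<0$, and $U(T_2,b)<0$.
3. For $z\in\mathcal K\setminus\{0\}$, the equation $U(s,z)=0$ has exactly one solution $s=\tau_0(z)$ in $(0,T_2]$. Near each such point, $\tau_0$ is the restriction of a $C^2$ function. With $\tau_0(0)=0$, it is continuous on $\mathcal K$.

**Proof.** (1) Suppose that $U(s,z)<\infty$, and let $\psi(p)$ be the function being maximized. By Lemma 4(2),
$$p^\top\nabla\psi(p)=\psi(p)-E(s,p)\le U(s,z)-E(s,p)<0$$
for large $|p|$. Thus $\psi$ attains its supremum. By strict concavity, the maximizer $P$ is the unique solution of
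$$\nabla g(s,P)=e^{A_0s}z.$$
By Lemma 4(1) and the implicit function theorem, this equation has a $C^1$ solution for all nearby $(s,z)$, and this solution is again the maximizer. Consequently
$$U=E(s,P),\qquad\nabla_zU=e^{A_0^\top s}P,\qquad\partial_sU=-Q(s,P).$$
The last two expressions are $C^1$, so $U$ is $C^2$. The sign claim follows from Lemma 4(3).

(2) If $U(s,z)\le0$, then for every $R>0$,
$$R\,|e^{A_0s}z|\le\max_{|p|=R}g(s,p). \tag{12}$$
So the closed convex set $\mathcal K$ is bounded. Since $g\ge1$, we have $U(s,0)\le-1$ for every $s$.

Take the trajectory of Lemma 3 and continue it with $v=0$ until time $T_2$. It ends at a point $(0,\varepsilon_1)$ with $\varepsilon_1>0$. Put $s=T_2-t$. On $[0,T_1]$ we have $|v|\le\bar v$ and $s\varepsilon\ge c>0$, with $\bar v$ and $c$ independent of $M$. If $Mc\ge4\bar v$, then by (8) the right side of (11) is at least $-\bar v^2/(Mc)$ on $[0,T_1]$. On $(T_1,T_2]$ it is nonnegative. Integrating gives, for every $p$,
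$$p^\top e^{A_0T_2}b-g(T_2,p)\le-\varepsilon_1+\frac{T_1\bar v^2}{Mc}.$$
Hence $U(T_2,b)<0$ for large $M$.

(3) The set $\{s\in(0,T_2]:U(s,z)\le0\}$ contains $T_2$ and is closed in $(0,T_2]$. It is bounded away from $0$: with $R=2/|z|$, the two sides of (12) tend to $2$ and $1$ as $s\to0$. Let $\tau_0(z)$ be its minimum. By (1), $U(\tau_0(z),z)=0$, and $U(\cdot,z)$ is negative just to the right of this point.

Suppose that $U(\cdot,z)$ first ceases to be negative at some $s_1\in(\tau_0(z),T_2]$. Lower semicontinuity gives $U(s_1,z)=0$. Then $\partial_sU(s_1,z)<0$ makes $U$ positive just before $s_1$, a contradiction. This proves uniqueness, and the implicit function theorem gives the regularity. Finally, $U(s,0)<0$ for each $s\in(0,T_2]$, so $\tau_0(z)<s$ for all $z$ near $0$. ∎

### 4.3 Design of the Control Law

Fix $M$ as in Lemma 5, so that $0$ and $b$ are interior points of $\mathcal K$. If $U(T_2,z)=0$, convexity gives
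$$\nabla_zU(T_2,z)^\top(z-b)\ge-U(T_2,b)>0. \tag{13}$$
Thus $\partial\mathcal K=\{\tau_0=T_2\}$. The gauge
$$N(\eta)=\inf\{\rho>0:\eta\in\rho(\mathcal K-b)\}$$
is continuous, homogeneous and positive definite. By (13) and the implicit function theorem, it is $C^2$ for $\eta\ne0$.

Put $\eta=x-b\varepsilon$. Along (4),
$$\dot\eta=A_0x+(B-bD)v,\qquad (B-bD)D^\top=0.$$
Adding $\mu D^\top$ to $v$ therefore adds $\mu$ to $\dot\varepsilon$ and leaves $\dot\eta$ unchanged. We set $k_0(0)=0$ and define the feedback $v=k_0(\xi)$ for $\xi\neq0$ on three regions.

**The inner cone $\varepsilon\ge N(\eta)$.** Here $\varepsilon>0$ and $z=x/\varepsilon\in\mathcal K$. Set $\tau=\tau_0(z)$ and
$$k_0=-M\tau\varepsilon\,\frac{h(w)}{|w|^2}\,w,\qquad w=w\big(\tau,P(\tau,z)\big), \tag{14}$$
with $k_0=0$ if $x=0$ or $w=0$. By (8), $|k_0|\le M\tau\varepsilon\min\{|w|,1\}$. So $k_0$ is continuous on this region, including the points where $x=0$ or $w=0$.

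For $x\ne0$, at $s=\tau$ and $p=P(\tau,z)$, we have $\phi=0$, $\partial_p\phi=0$ and $\partial_s\phi=-\varepsilon Q<0$. Differentiating the identity $\phi=0$ along (4) and using (11) gives
$$\varepsilon Q\,(\dot\tau+1)=w^\top v+M\tau h(w)\varepsilon.$$
The right side vanishes for (14), so $\dot\tau=-1$.

**The layer $0\le\varepsilon\le N(\eta)$.** Here $\eta\neq0$ and $x\ne0$. Use the coordinates $(\eta,\theta)$, where $\theta=\varepsilon/N(\eta)\in[0,1]$. Define
$$\kappa(\eta)=\nabla\tau_0(z)^\top(z-b)\qquad\text{at } z=b+\eta/N(\eta)\in\partial\mathcal K.$$
This function is $C^1$ and invariant under positive scaling of $\eta$. It is positive by (13), since $\nabla\tau_0=\nabla_zU/Q$. On the inner cone, $\tau=\tau_0\big(b+\eta/(\theta N(\eta))\big)$, so $\partial_\theta\tau=-\kappa$ at $\theta=1$. With $\Delta=T-T_2$, extend $\tau$ to the layer by
$$\tau=T_2+\frac{\Delta\,\kappa(\eta)(1-\theta)}{\Delta\theta+\kappa(\eta)(1-\theta)}. \tag{15}$$
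Then
$$\partial_\theta\tau=-\frac{\Delta^2\kappa}{(\Delta\theta+\kappa(1-\theta))^2}<0.$$
At $\theta=0$ we have $\tau=T$. At $\theta=1$ we have $\tau=T_2$ and $\partial_\theta\tau=-\kappa$, so $\tau$ is $C^1$ across this interface.

Let $\hat v(\eta)$ be the value of (14) at the point $(\eta,\theta=1)$. Let $S(\xi)$ be the derivative of $\tau$ along (4) with $v=\hat v(\eta)$. Set
$$k_0=\hat v(\eta)-\frac{N(\eta)\,(1+S(\xi))}{\partial_\theta\tau}\,D^\top. \tag{16}$$
This law is continuous and gives $\dot\tau=-1$. At $\theta=1$ we have $S=-1$, so (16) agrees with (14). At $\theta=0$, the equation $\dot\tau=-1$ reads
$$\dot\varepsilon=Dk_0(x,0)=\frac{\kappa(x)N(x)}{\Delta^2}>0. \tag{17}$$

**The half-space $\varepsilon\le0$.** Set
$$k_0(x,\varepsilon)=k_0(x,0)+|\varepsilon|D^\top. \tag{18}$$

The three definitions are homogeneous and agree on the common boundaries. Hence $k_0$ is continuous and homogeneous on $\mathbf R^{n+1}$. The control law for the original system is
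$$u=k(x,\varepsilon)=k_0(x,\varepsilon)-D^\top Cx. \tag{19}$$

**Theorem 3.** Let $D\ne0$ and $T>T_*$. The feedback (19) is continuous and homogeneous, and all solutions of (1), (3) have the following properties.

1. The closed loop is $T$-exact. Moreover, if $x(0)\neq0$ and $\varepsilon(0)=0$, then $x(t)\ne0$ on $[0,T)$.
2. If $\varepsilon(0)\ge0$, then $x(t)=0$ and $u(t)=0$ for all $t\ge T$.
3. There is a constant $\Gamma$ such that $|\xi(t)|\le\Gamma e^{at}|\xi(0)|$ for all $\xi(0)\in\mathbf R^{n+1}$ and $t\geq0$.

In particular, the closed loop is EFxTS with settling time $T$ if $a\le0$, and it is also globally exponentially stable if $a<0$.

**Proof.** By homogeneity, $\xi(t)$ solves the original closed loop exactly when $e^{-at}\xi(t)$ solves (4) with $v=k_0(\xi)$. It suffices to study the latter system. Its right side is continuous and bounded in norm by $\Lambda|\xi|$ for some $\Lambda$. So all solutions are global and
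$$e^{-\Lambda t}|\xi(0)|\le|\xi(t)|\le e^{\Lambda t}|\xi(0)|.$$
Thus a solution starting at the origin stays there, and no other solution reaches it. Let $\xi(0)\neq0$.

**The case $\varepsilon(0)\ge0$.** By (17), $\varepsilon(t)>0$ for all $t>0$. The function $\tau(\xi(t))$ is continuous and nonnegative, and its derivative is $-1$ whenever it is positive. Therefore
$$\tau(\xi(t))=\max\{\tau(\xi(0))-t,\,0\}$$
along every solution. Now $\tau\le T$, with equality on $\{\varepsilon=0\}$, and $\tau=0$ exactly when $x=0$. Also $k_0(0,\varepsilon)=0$ for $\varepsilon>0$. This proves (1) and (2). The normalized state is constant after time $T$, so $|\xi(t)|\le e^{\Lambda T}|\xi(0)|$.

**The case $\varepsilon(0)<0$.** By (17) and (18), there is $c_0>0$ with $\dot\varepsilon\ge c_0|\xi|$ on $\{\varepsilon\le0\}$. As long as $\varepsilon\le0$, this gives $c_0\int_0^t|\xi|\le|\varepsilon(0)|$, and hence $|\xi(t)|\le(1+\Lambda/c_0)|\xi(0)|$. If $\varepsilon$ reaches zero, the first case applies from then on. Thus (3) holds with $\Gamma=(1+\Lambda/c_0)e^{\Lambda T}$. ∎

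For $n\ge2$, Theorems 1 and 3 show that the conditions $D\ne0$ and $T>T_*$ are necessary and sufficient. If the integrated signal may be chosen freely, they can always be met.

**Corollary 1.** For every controllable $(A,B)$, every $T>0$ and every $a\in\mathbf R$, there are $C$ and $D\neq0$ with $T_*<T$. The conclusions of Theorem 3 then hold.

**Proof.** Take any $D$ with $|D|=1$. For $\beta>0$, choose $K$ so that all eigenvalues of $A+BK$ equal $a-\beta$, and set $C=-DK$. For $p\in\mathcal P$ we have $p^\top B=(p^\top b)D$, so $p^\top(A-bC)=p^\top(A+BK)$. Hence every zero equals $a-\beta$.

Every $f\in\mathcal Z$ therefore solves $(\mathrm d/\mathrm ds+\beta)^nf=0$. Rescaling $s$ gives $T_*\le c_n/\beta$, where $c_n$ is the rise time for the equation $(\mathrm d/\mathrm ds+1)^nf=0$. By the proof of Lemma 1(2), $c_n$ is finite. Take $\beta>c_n/T$. ∎

**Remark 3.** Theorem 1 of [7] concerns $n=1$. Theorem 2 of [7] concerns $n=2$, uses a time switch, and has an exceptional set of initial states. For disturbance-free linear plants, Corollary 1 covers every order and every nonzero initial state with one linear memory state and no switch. Unlike Theorem 2 of [7], it makes no claim about disturbances.

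**Remark 4.** In contrast with THF and PDF, the law (19) uses neither time nor delays. In contrast with [3], it is continuous and does not store the initial state. It is, however, implicit: evaluating it involves the scalar equation (9), a concave maximization, and scalar root finding.

### 4.4 Two Examples

**Example 2.** Consider the mass–spring oscillator of [7, Example 1], driven by a force that reacts against a free mass initially at rest. After scaling,
$$\dot x_1=x_2,\qquad\dot x_2=-\omega^2x_1+u,\qquad\dot\varepsilon=u,$$
where $-\varepsilon$ is the momentum of the reaction mass. Here $u=k(x,\varepsilon)$ is a static feedback of physical variables. We have $a=0$, $C=0$ and $D=1$, so the zeros are $\pm\mathrm i\omega$. Such a feedback can give the oscillator the settling time $T$ from every nonzero initial state if and only if
$$T>\frac{\pi}{2\omega}.$$
The parameters in [7] give $\omega=\pi/2$. Every $T>1$ s is then feasible, whereas $T=1$ s is not, however large the force.

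**Example 3.** Without disturbance, feedback linearization turns the second-order plant of [7] into $\dot x_1=x_2$, $\dot x_2=u$. Theorems 1 and 3 give the following feasible times, where $\omega>0$.

| Memory | Zeros | Feasible $T$ |
|---|---|---|
| $\dot\varepsilon=c_1x_1+c_2x_2$ | not needed, since $D=0$ | none |
| $\dot\varepsilon=u$ | $0,\ 0$ | none |
| $\dot\varepsilon=u+\omega^2x_1$ | $\pm\mathrm i\omega$ | $T>\pi/(2\omega)$ |
| $\dot\varepsilon=u+2\omega x_2+\omega^2x_1$ | $-\omega,\ -\omega$ | $T>1/\omega$ |

In the last row, $\mathcal Z$ consists of the functions $(c_1+c_2s)e^{-\omega s}$, and $se^{-\omega s}$ has the longest rise.

## 5. Conclusion

For controllable, disturbance-free linear plants of order at least two, exact prescribed-time control with a first-order linear memory is possible precisely when the input enters the memory directly and the prescribed time exceeds the rise time of the zeros. For a pure integrator and one undamped pair of zeros, this threshold is the quarter period of SHM. Below or at the threshold every locally bounded feedback fails, and above it a continuous feedback of linear growth succeeds. For filters driven by a scalar output of relative degree $r\ge1$, at least $\min\{n,r+1\}$ states are necessary. Whether that many suffice is left open.
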